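# Bayesian Optimistic Optimization Revisited: A Second-Moment Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimistic optimization (BOO) is a model-based reinforcement learning algorithm that explores by maximizing the value plus a weighted log-posterior density. Wu, Li, Zhang, and Yu bounded its regret for models in a finite-dimensional reproducing kernel Hilbert space. Their theorem covers a family of weight schedules, the best of which gives $O(\sqrt K\log K)$ regret in $K$ episodes. Their proof uses covering numbers, martingale tail bounds, and the distributional eluder dimension. This paper gives a short, self-contained proof for the whole family. The error of the selected model cancels within each episode, and the two terms that remain are bounded in expectation by the same log-determinant. No concentration inequality is needed. The resulting bound is non-asymptotic and uses only two moments of the noise.

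## 1 Introduction

In reinforcement learning (RL), an agent has to collect reward from an environment that it is still learning about. Optimistic algorithms do so by planning in the most favorable model that fits the data. The requirement of fit is usually a constraint, which makes the optimization difficult. The BOO algorithm of Wu et al. [1] turns the constraint into a penalty whose weight $\lambda_k$ depends on the episode $k$. Their main result, Theorem B.1 of [1], describes how the regret depends on the decay of this weight.

The difficulty in the analysis is that the selected model need be neither optimistic nor inside a confidence set. Wu et al. bound the costs of these two failures separately. However, the costs offset each other. A model that fits the data poorly is selected only if it is correspondingly optimistic. Later work on related objectives exploits this cancellation [2, 3], but still relies on a high-probability estimation bound.

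We show that the estimation bound can be dispensed with as well. The paper makes two contributions:

- We prove the regret theorem of [1] for all of its schedules and under its assumptions. The proof consists of three short lemmas and invokes no result from learning theory.
- The same proof gives an explicit bound for every $K\ge2$ and every deterministic positive schedule, even if the noise has only bounded variance.

The complete proof is in Appendix A.

## 2 Preliminaries

This section recalls the setting and the algorithm of [1].

### 2.1 Episodic Markov Decision Processes

An agent interacts with a Markov decision process (MDP) $M^*$ for $K$ episodes of $H$ periods. Each episode starts at a state $s_1\in\mathcal S\subseteq\mathbb R^m$. A model $M$ has mean reward $\bar R^M$ and transition kernel $P^M$. For a state-action pair $x$ and a function $V$ on $\mathcal S$, its one-step value is

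$$U_{x,V}(M)=\bar R^M(x)+\int V(s')\,P^M(\mathrm ds'\mid x).$$

The values of a policy $\pi$ are defined by $V^{\pi,M}_{H+1}=0$ and

$$V_h^{\pi,M}(s)=\mathbb E_{a\sim\pi(s,h)}\big[U_{(s,a),V_{h+1}^{\pi,M}}(M)\big].$$

Let $\pi^*$ be optimal for $M^*$, with value $V^*$, and let $\pi_k$ be the policy of episode $k$. The regret is

$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\Delta_k,\qquad \Delta_k=V_1^*(s_1)-V_1^{\pi_k,M^*}(s_1).$$

Period $h$ of episode $k$ is called step $t=(k-1)H+h$. At step $t$, the state-action pair is $x_t$, and the observation $y_t\in\mathbb R^{m+1}$ consists of the next state and the reward. The $\sigma$-algebra $\mathcal G_t$ contains everything determined before $y_t$ is drawn, including $x_t$.

### 2.2 The Model Class

Let $\mathcal M$ be the model class, and let $f^M(x)$ be the mean observation at $x$ under $M$. The assumptions are those of [1].

**Assumption 1** (Realizability and noise). *The class $\mathcal M$ contains $M^*$. The noise $\epsilon_t=y_t-f^{M^*}(x_t)$ satisfies $\mathbb E[e^{v^\top\epsilon_t}\mid\mathcal G_t]\le e^{\sigma^2\|v\|_2^2/2}$ for all $v\in\mathbb R^{m+1}$.*

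Expanding at $v=0$ gives the only properties of the noise that our theorems use:

$$\mathbb E[\epsilon_t\mid\mathcal G_t]=0,\qquad \mathbb E[\|\epsilon_t\|_2^2\mid\mathcal G_t]\le(m+1)\sigma^2. \tag{1}$$

**Assumption 2** (Finite-dimensional features). *There is an $\mathbb R^d$-valued map $\phi$ with $\|\phi(x)\|_2\le r_\phi$ such that each $M\in\mathcal M$ has $f^M(x)=W_M\phi(x)$, where $\|W_M\|_F\le r_w$.*

We write $B=r_wr_\phi>0$.

**Assumption 3** (Lipschitz one-step values). *For all $M,M'\in\mathcal M$, all $x$, and every value function $V=V_{h+1}^{\pi,M}$ with $1\le h\le H$,*

$$|U_{x,V}(M)-U_{x,V}(M')|\le L\|f^M(x)-f^{M'}(x)\|_2 .$$

### 2.3 Bayesian Optimistic Optimization

The analysis in [1] uses a Gaussian surrogate likelihood. Up to a constant, the log-likelihood before episode $k$ is therefore $-\kappa\ell_k(M)$, where

$$\ell_k(M)=\sum_{t\le(k-1)H}\|y_t-f^M(x_t)\|_2^2 .$$

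Equation (14) of [1] sets $\kappa=1/(2\sigma^2)$, while Equations (65) and (96) there compute with $\kappa=\sigma^2/2$. We allow any $\kappa>0$, which covers both. Given a prior $\Pr(M)$, BOO selects

$$(\pi_k,M_k)\in\operatorname*{arg\,max}_{\pi,\;M\in\mathcal M}\Big\{V_1^{\pi,M}(s_1)+\lambda_k\big(\log\Pr(M)-\kappa\ell_k(M)\big)\Big\} \tag{2}$$

and executes $\pi_k$. Any measurable choice of maximizer is allowed. The first policy may be arbitrary, since the schedules of [1] can be undefined at $k=1$.

## 3 Related Work

Biasing a likelihood toward models of high value goes back to Kumar and Becker [4]. Hung et al. [5] prove $O(\sqrt K\log K)$ regret for this method in linear bandits, with a trade-off in the bias weight of the same form as ours. They rely on a closed-form index and a confidence ellipsoid of the kind in [6]. Oh and Lee [7] analyze a capped version of that index, also on a confidence event. Objective (2) has no such closed form in general.

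The closest analyses in RL are those of Liu et al. [2] and Hung et al. [3]. Liu et al. study a general objective of the form (2) with a fixed weight, and note that their framework covers the model class of [1]. Applying it requires a bound on the generalized eluder coefficient and a concentration bound that is uniform over the class. Hung et al. treat discounted linear MDPs by first establishing a confidence ellipsoid for the maximum likelihood estimate and then completing a square in the parameter error. The idea of cancelling the model error against the penalty is due to these works and [5]. Yang et al. [8] carry value-biased estimation over to Markov games.

Our other ingredients are also known. Lemma A.1 is the recursion and determinant estimate of Lai and Wei [9], taken in expectation. Its first half is a form of the elliptical potential lemma [6], a tool that Kakade et al. [10] apply to episodic dynamics that are linear in features. Chen et al. [11] discuss how expectations like the one in its second half relate to online regression. The telescoping identity in Lemma A.2 is standard [12], and the split into optimistic and concentration regret is the one used in [1].

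Our contribution is the observation that these pieces suffice without any confidence event. We arrange the cancellation so that it holds for every history and leaves a bound that is linear in the quadratic form of Lai and Wei. A single expectation then replaces the uniform concentration of [1, 2] and the confidence ellipsoids of [3, 5, 7]. That expectation is bounded by the same sum that replaces the eluder arguments of [1, 2].

## 4 BOO Regret

This section states a finite-time bound and then the theorem of [1], which follows from it.

### 4.1 Arbitrary Schedules

Write $\Gamma_K=d\log(K+1)$. The following bound is proved in Appendix A.

**Theorem 4.1** (Finite-time regret). *Suppose that Assumptions 1–3 hold and $|\log\Pr(M)|\le Z$ on $\mathcal M$. For any deterministic weights $\lambda_k>0$ and any $K\ge2$,*

$$\mathrm{Regret}(K)\le 2HB+2\Big(Z+2\kappa HB^2+\kappa(m+1)\sigma^2\Gamma_K\Big)\sum_{k=2}^K\lambda_k+\frac{HL^2\,\Gamma_K}{\kappa\min_{2\le k\le K}\lambda_k}. \tag{3}$$

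*The sub-Gaussian condition in Assumption 1 may be replaced by (1).*

The middle term is the cost of trusting the prior and noisy data, and it grows with the weights. The last term is the cost of exploration, and it grows as the weights shrink.

### 4.2 The Schedules of Wu et al.

**Theorem 4.2** (BOO regret; Theorem B.1 of [1]). *Under the hypotheses of Theorem 4.1, let $\lambda_k=ck^{-v_1}(\log k)^{-v_2}$, where $c>0$ and either $0<v_1<1$, or $v_1=0$ and $v_2\ge0$. As $K\to\infty$ with the other parameters fixed,*

$$\mathrm{Regret}(K)\le(1+o(1))\Big(aK^{1-v_1}(\log K)^{1-v_2}+bK^{v_1}(\log K)^{1+v_2}\Big), \tag{4}$$

*where*

$$a=\frac{2\kappa c(m+1)\sigma^2d}{1-v_1},\qquad b=\frac{HL^2d}{\kappa c}.$$

*In particular, the regret is*

$$\begin{cases}
O\big(HLdB\sigma\sqrt{m(r_c+1)K}\,\log K\big)&\text{if }v_1=\frac12,\ v_2=0,\\[3pt]
O\big(\frac{HL^2d}{c\sigma^2}K^{v_1}(\log K)^{1+v_2}\big)&\text{if }v_1>\frac12,\text{ or }v_1=\frac12,\ v_2>0,\\[3pt]
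O\big(HmdB^2\sigma^4K^{1-v_1}(\log K)^{1-v_2}\big)&\text{if }v_1<\frac12,\text{ or }v_1=\frac12,\ v_2<0,
\end{cases} \tag{5}$$

*where $r_c>0$ is defined by $c=\frac{\sqrt{r_c+1}}{r_c}\cdot\frac{2\sqrt2L}{B\sigma^3\sqrt m}$.*

Display (5) is the statement in [1]. Here, as there, its $O(\cdot)$ hides some dependence on the fixed parameters, such as $c$ in the third line. The leading constants in (4) are explicit, and Appendix B compares them with the prefactors in (5).

For $v_1=\frac12$ and $v_2=0$, the choice $\kappa c=L\sqrt H/(2\sigma\sqrt{m+1})$ makes $a=b$ and gives

$$\mathrm{Regret}(K)\le(4+o(1))\,\sigma Ld\sqrt{(m+1)HK}\,\log K .$$

Thus the factor $HB$ in the first line of (5) can be replaced by $\sqrt H$.

## 5 Conclusion

The regret theorem for BOO follows from a cancellation in each episode and one log-determinant estimate. Because the regret is an expectation and the cancellation holds for every history, tail bounds are unnecessary. The argument depends on the linear features of Assumption 2, so it does not replace the analysis of general function classes in [2].

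# Appendix

## A Bounding the BOO Regret

This section proves Theorems 4.1 and 4.2. For a matrix $D$ and a positive definite matrix $A$, write $\|D\|_A^2=\operatorname{Tr}(DAD^\top)$. With $\phi_t=\phi(x_t)$, define

$$A_t=Hr_\phi^2I+\sum_{i\le t}\phi_i\phi_i^\top,\qquad S_t=\sum_{i\le t}\epsilon_i\phi_i^\top,\qquad q_t=\phi_t^\top A_t^{-1}\phi_t,\qquad N_t=\|S_t\|_{A_t^{-1}}^2 .$$

The term $A_0=Hr_\phi^2I$ appears only in the analysis. It ensures that $A_t$ at most doubles during an episode.

### A.1 The Log-Determinant Bound

**Lemma A.1** (Features and noise, after [9]). *We have $\sum_{t\le KH}q_t\le\Gamma_K$. Moreover, $\mathbb EN_t\le(m+1)\sigma^2\Gamma_K$ for every $t\le KH$.*

*Proof.* Since $A_{t-1}=A_t-\phi_t\phi_t^\top$, we have $\det A_{t-1}=(1-q_t)\det A_t$. Hence

$$q_t\le-\log(1-q_t)=\log\det A_t-\log\det A_{t-1}.$$

Summing and using $A_{KH}\preceq(K+1)A_0$ proves the first claim.

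For the second, expand $S_t=S_{t-1}+\epsilon_t\phi_t^\top$ to get

$$N_t=\|S_{t-1}\|_{A_t^{-1}}^2+2\epsilon_t^\top S_{t-1}A_t^{-1}\phi_t+q_t\|\epsilon_t\|_2^2 .$$

All terms are integrable, because the noise is square integrable and $\phi_t$ and $A_t^{-1}$ are bounded. The first term is at most $N_{t-1}$, since $A_t\succeq A_{t-1}$. The quantities $S_{t-1}$, $A_t$, and $\phi_t$ are $\mathcal G_t$-measurable, so (1) gives

$$\mathbb EN_t\le\mathbb EN_{t-1}+(m+1)\sigma^2\,\mathbb Eq_t .$$

Sum from $N_0=0$ and apply the first claim. $\square$

### A.2 Concentration Regret

Fix an episode $k\ge2$ and set

$$n=(k-1)H,\qquad D=W_{M_k}-W_{M^*},\qquad u=\|D\|_{A_n},\qquad Q_k=\sum_{t=n+1}^{n+H}q_t .$$

Let $\mathbb E_k$ denote expectation given the earlier episodes and $(\pi_k,M_k)$. With $V_h=V_h^{\pi_k,M_k}$, split the regret as

$$\Delta_k=\underbrace{V_1^*(s_1)-V_1(s_1)}_{\Delta_k^{\rm opt}}+\underbrace{V_1(s_1)-V_1^{\pi_k,M^*}(s_1)}_{\Delta_k^{\rm conc}} .$$

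**Lemma A.2** (Cost of the model error).

$$\Delta_k^{\rm conc}\le\frac{\kappa\lambda_k}{2}u^2+\frac{HL^2}{\kappa\lambda_k}\,\mathbb E_kQ_k .$$

*Proof.* Let $s_h$ and $r_h$ be the states and rewards of episode $k$. The definition of $V_h$ and the dynamics of $M^*$ give, respectively,

$$\mathbb E_kV_h(s_h)=\mathbb E_kU_{x_{n+h},V_{h+1}}(M_k),\qquad \mathbb E_k\big[r_h+V_{h+1}(s_{h+1})\big]=\mathbb E_kU_{x_{n+h},V_{h+1}}(M^*).$$

Subtract and sum over $h$. The left side telescopes to $\Delta_k^{\rm conc}$, so Assumption 3 yields

$$\Delta_k^{\rm conc}\le\mathbb E_k\sum_{t=n+1}^{n+H}L\|D\phi_t\|_2 .$$

For these $t$ we have $A_t\preceq A_n+A_0\preceq2A_n$. By the Cauchy–Schwarz and AM–GM inequalities,

$$L\|D\phi_t\|_2\le L\|D\|_{A_t}\sqrt{q_t}\le Lu\sqrt{2q_t}\le\frac{\kappa\lambda_k}{2H}u^2+\frac{HL^2}{\kappa\lambda_k}q_t .$$

Add these $H$ inequalities and note that $\mathbb E_ku^2=u^2$. $\square$

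### A.3 Optimistic Regret

**Lemma A.3** (Gain from the model error).

$$\Delta_k^{\rm opt}\le2\lambda_k\big(Z+2\kappa HB^2+\kappa N_n\big)-\frac{\kappa\lambda_k}{2}u^2 .$$

*Proof.* Comparing $(\pi_k,M_k)$ with $(\pi^*,M^*)$ in (2) gives

$$\Delta_k^{\rm opt}\le2\lambda_kZ+\kappa\lambda_k\big(\ell_k(M^*)-\ell_k(M_k)\big).$$

The residual of $M_k$ at step $t$ is $\epsilon_t-D\phi_t$. Therefore

$$\ell_k(M^*)-\ell_k(M_k)=\sum_{t\le n}\big(2\epsilon_t^\top D\phi_t-\|D\phi_t\|_2^2\big)=2\operatorname{Tr}(DS_n^\top)-u^2+\|D\|_{A_0}^2 .$$

By Cauchy–Schwarz and AM–GM, $2\operatorname{Tr}(DS_n^\top)\le2u\sqrt{N_n}\le u^2/2+2N_n$. Finally, $\|D\|_F\le2r_w$ gives $\|D\|_{A_0}^2\le4HB^2$. $\square$

### A.4 Proof of the BOO Regret Bounds

*Proof of Theorem 4.1.* Add Lemmas A.2 and A.3. The terms in $u^2$ cancel, leaving

$$\Delta_k\le2\lambda_k\big(Z+2\kappa HB^2+\kappa N_{(k-1)H}\big)+\frac{HL^2}{\kappa\lambda_k}\,\mathbb E_kQ_k\qquad(k\ge2). \tag{6}$$

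Mean rewards lie in $[-B,B]$, so $\Delta_1\le2HB$. Sum over $k$ and take expectations. Lemma A.1 gives $\mathbb EN_{(k-1)H}\le(m+1)\sigma^2\Gamma_K$ and $\sum_{k\le K}\mathbb EQ_k\le\Gamma_K$, which proves (3). $\square$

*Proof of Theorem 4.2.* Since $v_1<1$, comparison with an integral gives

$$\sum_{k=2}^K\lambda_k=(1+o(1))\,\frac{c}{1-v_1}K^{1-v_1}(\log K)^{-v_2}.$$

The weights are either constant or eventually decreasing to zero, so $\min_{2\le k\le K}\lambda_k=\lambda_K$ for large $K$. Substituting these facts and $\Gamma_K\sim d\log K$ into (3) proves (4).

The ratio of the second term of (4) to the first is $(b/a)K^{2v_1-1}(\log K)^{2v_2}$. In the three cases of (5), this ratio is constant, tends to infinity, and tends to zero, respectively. This proves (5). $\square$

## B Comparison of Prefactors

This section makes the constants hidden in (5) explicit. The prefactors of [1] were computed with $\kappa=\sigma^2/2$. For that value, using $m+1\le2m$,

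$$a\le\frac{2c\,md\sigma^4}{1-v_1},\qquad b=\frac{2HL^2d}{c\sigma^2}.$$

When $v_1=\frac12$, substituting the definition of $r_c$ gives

$$a+b\le HLdB\sigma\sqrt{m(r_c+1)}\left(\frac{8\sqrt2}{r_cHB^2}+\frac{r_c}{\sqrt2\,(r_c+1)}\right).$$

Up to a factor $1+o(1)$, the constants in the three lines of (5) are therefore at most

$$1+\frac{12}{r_cHB^2},\qquad 2,\qquad \frac{2c}{(1-v_1)HB^2}.$$

The same dependences are suppressed in [1]. The optimistic regret in its Theorem D.3 is proportional to $c$, which accounts for the factors $1/r_c$ and $c$. Between its Equations (72) and (73), the quantity $\sigma^2md+HmdB^2/2$ is replaced by $\sigma^2HmdB^2$, which absorbs a factor of at least $1/(HB^2)$.

For $\kappa=1/(2\sigma^2)$, the value of $a$ above is divided by $\sigma^4$ and the value of $b$ is multiplied by $\sigma^4$.

## C A High-Probability Version

The regret in [1] is defined as an expectation, but the intermediate estimates there hold with high probability. This section shows that (6) also gives a bound of that kind. It is not used in the proofs above.

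**Proposition C.1** (High-probability regret). *Assume the hypotheses of Theorem 4.1, with sub-Gaussian noise, and let $0<\delta<\frac12$. With probability at least $1-2\delta$, for all $K\ge2$, the sum $\sum_{k\le K}\Delta_k$ is at most the right side of (3) with $\Gamma_K$ replaced by $2\Gamma_K+2\log\frac{m+1}{\delta}$.*

*Proof.* Theorem 1 of [6] states the following. Let $\phi_t$ be predictable, let $\eta_t$ be adapted, scalar, and conditionally $\sigma$-sub-Gaussian, and let $A_t=A_0+\sum_{i\le t}\phi_i\phi_i^\top$ for a fixed $A_0\succ0$. Then, with probability at least $1-\delta'$, for all $t$, the vector $z_t=\sum_{i\le t}\eta_i\phi_i$ satisfies

$$z_t^\top A_t^{-1}z_t\le\sigma^2\Big(\log\frac{\det A_t}{\det A_0}+2\log\frac1{\delta'}\Big).$$

Apply this to each row of $S_t$ with $\delta'=\delta/(m+1)$. With probability at least $1-\delta$, for all $K$ and $t\le KH$,

$$N_t\le(m+1)\sigma^2\Big(\Gamma_K+2\log\frac{m+1}{\delta}\Big).$$

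Next, $A_t\succeq A_0$ gives $0\le Q_k\le1$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E_ke^{-Q_k}\le e^{-\mathbb E_kQ_k/2}$. Thus $\exp\sum_{k=2}^K\big(\frac12\mathbb E_kQ_k-Q_k\big)$ is a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, it never exceeds $1/\delta$ with probability at least $1-\delta$. On that event, Lemma A.1 gives, for all $K$,

$$\sum_{k=2}^K\mathbb E_kQ_k\le2\Gamma_K+2\log\frac1\delta .$$

Sum (6), insert both bounds, and add $\Delta_1\le2HB$. $\square$
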